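# Short proofs of Lasserre's Farkas lemma and value formula for integer programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ and $b$ have nonnegative integer entries. Lasserre's discrete Farkas lemma says that $Ax=b$ is solvable in $\mathbf N^n$ exactly when $z^b-1=\sum_j Q_j(z)(z^{A_j}-1)$ for polynomials $Q_j$ with nonnegative real coefficients. We prove its hard direction by adding up some of the coefficients in this identity, which replaces both the contour integrals and the total unimodularity of earlier proofs. We also prove Lasserre's formula for the optimal value of an integer program, under his hypotheses (among them a regular integral cost and a unique maximizing basis). Here a parity count replaces the counting formula of Brion and Vergne.

**Key words:** Integer programming, Farkas lemma, duality

## 1 Introduction

This paper concerns the integer program
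$$\mathbf{P_d}:\qquad f_d(b,c):=\max\{c'x\mid Ax=b,\ x\in\mathbf N^n\}$$
and the duality results of Lasserre [6]. Our main object is the *discrete Farkas lemma* [6, Theorem 2], which reduces feasibility of $\mathbf{P_d}$, for nonnegative $A$ and $b$, to a linear program. We also treat the other theorem of [6], a formula for $f_d(b,c)$. We keep the numbering of both theorems.

The difficulty in the Farkas lemma is to obtain an *integral* solution from a certificate with *real* coefficients. We know of two earlier proofs. The first [6, 7] writes the number of solutions as an $m$-fold Cauchy integral, inserts the certificate, and recognizes the resulting terms as solution counts of other systems. The second, given in Lasserre and Zeron [10, Theorem 4], rewrites the certificate as a linear system with a network matrix. It then uses total unimodularity to obtain an integral certificate, and differentiates that certificate.

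Neither the number of solutions nor an integral certificate is needed. It is enough that the set of feasible right-hand sides contains $0$ and is stable under adding a column of $A$.

The proof of the value formula in [6] takes limits in the counting formula of Brion and Vergne [1], which carries most of the work. We give a direct proof that uses only geometric series, orthogonality of characters and the optimality test of the simplex method.

### 1.1 Preliminaries

We write $\mathbf N=\{0,1,\dots\}$, $A_j$ for the $j$-th column of $A$, and a prime for transposition. For $\alpha\in\mathbf Z^m$ put $z^\alpha=z_1^{\alpha_1}\cdots z_m^{\alpha_m}$, and for $\alpha\in\mathbf N^m$ put $|\alpha|=\sum_i\alpha_i$. The zero polynomial has degree $-\infty$. By convention, $f_d(b,c)=-\infty$ when $\mathbf{P_d}$ is infeasible.

### 1.2 Summary of content

(a) Section 2 states the value formula, which is proved in Section 5.1. The sets $K_\sigma$ used there consist of the lattice points in the polarized cones of Lawrence [11] and Varchenko [12], and our parity step is a mod 2 form of their decomposition. It combines two known devices: grouping faces by their optimal vertex (see Haase [4]), and changing the cost until all cones miss a given point (see Karshon, Sternberg and Weitsman [5]). Together they make both the Brianchon–Gram formula and a wall-crossing analysis unnecessary. Reading optimal values from leading terms of series expansions is also the idea of the digging algorithm; see [14, Section 3.2].

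(b) Section 3 states the Farkas lemma. Its proof, in Section 5.2, is independent of (a) and can be read at once. In network language, the proof is a cut argument with the set of reachable nodes, an idea familiar from Ford and Fulkerson [2]. It can also be viewed as the proof in [6] with the solution count replaced by the indicator of solvability. That indicator, minus one, is a superadditive function, of the kind used in the duality theory of [9, 13]. We claim no novelty for these ideas. Our contribution is to apply the indicator directly to the polynomial identity, which removes the other steps.

## 2 Duality for the discrete problem $\mathbf{P_d}$

### 2.1 Bases, chambers and reduced costs

Let $A\in\mathbf Z^{m\times n}$ have rank $m$, and let $\Lambda:=A\mathbf Z^n$. A *basis* is a set $\sigma$ of $m$ indices whose columns form an invertible matrix $A_\sigma$. Put
$$C(\sigma):=A_\sigma\mathbf R^m_+,\qquad \Lambda_\sigma:=A_\sigma\mathbf Z^m,\qquad \mu(\sigma):=[\Lambda:\Lambda_\sigma].$$
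Let $x(\sigma)$ be the solution of $Ax=b$ that vanishes outside $\sigma$. The *reduced costs* are
$$d_k^\sigma:=c_k-c_\sigma'A_\sigma^{-1}A_k,\qquad k\notin\sigma,$$
and $c$ is *regular* if they are all nonzero, for every basis.

The cones $C(\sigma)$ induce a subdivision of $A\mathbf R^n_+$, and a *chamber* $\gamma$ is the interior of one of its maximal cones. We only use that $\gamma$ is a nonempty open set which each $C(\sigma)$ either contains or misses. Let $\mathcal B$ be the set of bases with $\gamma\subset C(\sigma)$. If $b\in\overline\gamma$, then $x(\sigma)\ge0$ for all $\sigma\in\mathcal B$.

Let $G(\sigma)$ be the group of the $\mu(\sigma)$ characters of $\Lambda/\Lambda_\sigma$. For $b\in\Lambda$ and regular $c$, the quantity defined in [6, (2.23)–(2.24)] is
$$U_\sigma(b,c):=\sum_{\chi\in G(\sigma)}\frac{\chi(b)}{\prod_{k\notin\sigma}\bigl(1-\chi(-A_k)\,e^{d_k^\sigma}\bigr)}.\tag{1}$$

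Finally, [6] requires $-c$ to be interior to the dual of the cone $\{u\ge0\mid Au=0\}$. This means that
$$c'u<0\quad\text{whenever } Au=0,\ u\ge0,\ u\ne0.\tag{2}$$

### 2.2 The optimal value

**Theorem 1** (Lasserre)**.** *Let $A\in\mathbf Z^{m\times n}$ have rank $m$, let $\gamma$ be a chamber, and let $b\in\overline\gamma\cap\Lambda$. Suppose that $c\in\mathbf Z^n$ is regular and satisfies (2). Put $q:=\operatorname{lcm}\{\mu(\sigma)\mid\sigma\in\mathcal B\}$.*

(a) *For each $\sigma\in\mathcal B$ there are nonzero real polynomials $P_{\sigma b},Q_{\sigma b}$ with $U_\sigma(b,rc)=P_{\sigma b}(e^{r/q})/Q_{\sigma b}(e^{r/q})$ for $r>0$, and*
$$\rho_\sigma:=\lim_{r\to\infty}\frac1r\ln|U_\sigma(b,rc)|=\frac{\deg P_{\sigma b}-\deg Q_{\sigma b}}q .$$
*This number is a sum, with integer multiplicities, of the reduced costs $d_k^\sigma$, $k\notin\sigma$.*

(b) *If exactly one $\sigma\in\mathcal B$ maximizes $c'x(\sigma)+\rho_\sigma$, then $\mathbf{P_d}$ is feasible and*
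$$f_d(b,c)=\max_{\sigma\in\mathcal B}\,[\,c'x(\sigma)+\rho_\sigma\,].$$

The proof is in Section 5.1.

*Remark 1.* Feasibility, which is assumed in the corresponding case of [6], is a conclusion here. As in the proof in [6], vertices are indexed by the bases in $\mathcal B$, and uniqueness refers to the basis. For $b\in\gamma$, these bases correspond bijectively to the vertices of $\{x\ge0\mid Ax=b\}$.

The absolute value and the signed multiplicities in (a) are left implicit in [6], but both are necessary. For $A=(2\ \ 3)$, $b=5$, $c=(1,1)'$ and $\sigma=\{2\}$, the only reduced cost is $1/3$, whereas $U_\sigma(b,rc)=3e^{r/3}/(1-e^r)<0$ and $\rho_\sigma=-2/3$.

## 3 A discrete Farkas lemma

### 3.1 The case when $A\in\mathbf N^{m\times n}$

**Theorem 2** (Lasserre)**.** *For $A\in\mathbf N^{m\times n}$ and $b\in\mathbf N^m$, the following are equivalent:*

(i) *$b=Ax$ for some $x\in\mathbf N^n$.*

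(ii) *There are $Q_1,\dots,Q_n\in\mathbf R[z_1,\dots,z_m]$ with nonnegative coefficients such that*
$$z^b-1=\sum_{j=1}^nQ_j(z)\,(z^{A_j}-1).\tag{3}$$

*When these hold, the $Q_j$ can be chosen of degree at most $b^*:=|b|-\min_k|A_k|$. If $A$ has no zero column, every choice of the $Q_j$ in* (ii) *obeys this bound.*

The proof is in Section 5.2.

*Remark 2.* If $A_j=0$, then (3) places no condition on $Q_j$. So the restriction in the last sentence of the theorem cannot be dropped.

### 3.2 The general case

Negative entries require no further argument if negative exponents are allowed.

**Corollary 1.** *For $A\in\mathbf Z^{m\times n}$ and $b\in\mathbf Z^m$, the system $Ax=b$ is solvable in $\mathbf N^n$ if and only if (3) holds for Laurent polynomials $Q_j$ with nonnegative real coefficients.*

*Proof.* Read the two implications in Section 5.2 with exponents in $\mathbf Z^m$. The signs of $A$ and $b$ serve there only to keep exponents nonnegative and to bound degrees. $\square$

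Unlike [6, Corollary 2], this version needs no compactness assumption, but it asserts no degree bound.

## 4 Conclusion

The discrete Farkas lemma follows from the inclusion $A\mathbf N^n+A_j\subseteq A\mathbf N^n$ and a telescoping sum. Under the hypotheses of Theorem 1, each term of the value formula is the largest cost in an explicit set of lattice points. An infeasible point never belongs to just one of these sets, so a unique maximum is attained at a feasible point. Neither theorem requires inverting a $\mathbf Z$-transform.

## 5 Proofs

### 5.1 Proof of Theorem 1

Let $X:=\{x\in\mathbf Z^n\mid Ax=b\}$, which is nonempty because $b\in\Lambda$. For $x\in X$ and $\sigma\in\mathcal B$ put
$$N(x):=\{k\mid x_k<0\},\qquad \sigma^+:=\{k\notin\sigma\mid d_k^\sigma>0\},$$
$$K_\sigma:=\{x\in X\mid N(x)\setminus\sigma=\sigma^+\}.$$
Eliminating the basic variables gives
$$c'x-c'x(\sigma)=\sum_{k\notin\sigma}d_k^\sigma x_k\le0\qquad(x\in K_\sigma).\tag{4}$$
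Since $\mu(\sigma)A_k\in\Lambda_\sigma$, we may shift the nonbasic coordinates of a point of $X$ by arbitrary multiples of $\mu(\sigma)$ and adjust the basic ones to stay in $X$. Hence $K_\sigma\neq\emptyset$. As $c'x$ is an integer, (4) shows that
$$v_\sigma:=\max_{x\in K_\sigma}c'x$$
exists.

**Step 1: $c'x(\sigma)+\rho_\sigma=v_\sigma$, and (a) holds.** In (1), replace $c$ by $rc$ with $r>0$. Expand each factor $1/(1-w)$ as $\sum_{t\ge0}w^t$ if $|w|<1$, and as $-\sum_{t<0}w^t$ if $|w|>1$. The second case occurs exactly for $k\in\sigma^+$. All these series converge absolutely.

Call $x_k$ the summation index of the $k$-th factor. The character sum $\sum_\chi\chi(b-\sum_{k\notin\sigma}A_kx_k)$ equals $\mu(\sigma)$ if its argument lies in $\Lambda_\sigma$, and $0$ otherwise. The first alternative says that $(x_k)_{k\notin\sigma}$ extends, necessarily uniquely, to a point of $X$. Thus
$$U_\sigma(b,rc)=(-1)^{|\sigma^+|}\,\mu(\sigma)\,e^{-rc'x(\sigma)}\sum_{x\in K_\sigma}e^{rc'x}.\tag{5}$$
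For $r\ge1$ the last sum lies between $e^{rv_\sigma}$ and $e^{(r-1)v_\sigma}\sum_{x\in K_\sigma}e^{c'x}$. Therefore $\rho_\sigma=v_\sigma-c'x(\sigma)$, which by (4) is an integer combination of the reduced costs.

Each $qd_k^\sigma$ is an integer, because $c$ is integral and $qA_k\in\Lambda_\sigma$. So (1) makes $U_\sigma(b,rc)$ a rational function of $y=e^{r/q}$. By (5) it is real and nonzero for $y>1$, and hence is a quotient $P_{\sigma b}/Q_{\sigma b}$ of nonzero real polynomials. Letting $y\to\infty$ gives the degree formula.

**Step 2: a point $x\in X$ with a negative coordinate lies in an even number of the sets $K_\sigma$, $\sigma\in\mathcal B$.** Fix $\tilde b\in\gamma$. The feasible bases of $A\xi=\tilde b$, $\xi\ge0$ are exactly those in $\mathcal B$, and they are nondegenerate because $\gamma$ is open. Let
$$\mathcal J:=\{J\subseteq N(x)\mid J\cap\sigma=\emptyset\text{ for some }\sigma\in\mathcal B\}.$$
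For $J\in\mathcal J$, delete the variables in $J$ from the linear program $\max\{c'\xi\mid A\xi=\tilde b,\ \xi\ge0\}$. The resulting program has a feasible basis and has finite value by (2). So it has an optimal basis, that is, a feasible basis with no positive reduced cost. This basis is unique: regularity makes the optimal solution unique, and by nondegeneracy the basis is its support.

In other words, for each $J\in\mathcal J$ exactly one $\sigma\in\mathcal B$ satisfies
$$\sigma^+\subseteq J\subseteq N(x)\setminus\sigma.\tag{6}$$
For a fixed $\sigma\in\mathcal B$, the sets $J$ satisfying (6) all belong to $\mathcal J$, and their number is zero or a power of two. It equals one exactly when $x\in K_\sigma$. Consequently
$$\#\{\sigma\in\mathcal B\mid x\in K_\sigma\}\equiv\#\mathcal J\pmod 2.\tag{7}$$

The family $\mathcal J$ does not depend on $c$, so we may find its parity with another cost. Choose $i$ with $x_i<0$, and obtain $\tilde c$ from $c$ by subtracting a large positive integer $t$ from $c_i$. Then $\tilde c$ satisfies (2). It is regular for large $t$, since each reduced cost is affine in $t$ and nonzero at $t=0$. Moreover, for large $t$ and all $\sigma\in\mathcal B$,
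$$\tilde c'x\ge c'x+t>c'x(\sigma)\ge\tilde c'x(\sigma).$$
By (4), $x$ lies in none of the sets $K_\sigma$ defined by $\tilde c$. So (7) for $\tilde c$ shows that $\#\mathcal J$ is even, and (7) for $c$ proves the claim.

**Step 3: proof of (b).** Let $\sigma$ be the unique maximizer of $v_\sigma$, and take $x\in K_\sigma$ with $c'x=v_\sigma$. This point lies in no other $K_\tau$, since $v_\tau<v_\sigma$. Step 2 gives $x\ge0$, so $\mathbf{P_d}$ is feasible and $f_d(b,c)\ge v_\sigma$.

Conversely, let $\sigma^*\in\mathcal B$ be the optimal basis of the linear program in Step 2 with no variable deleted. It has no positive reduced cost, so $K_{\sigma^*}$ contains every feasible point of $\mathbf{P_d}$. Hence $f_d(b,c)\le v_{\sigma^*}\le v_\sigma$. $\square$

*Remark 3.* Step 3 shows that a unique maximizer must be $\sigma^*$. Maximizing $c'x$ over $K_{\sigma^*}$ is Gomory's group relaxation [3], whose connection with the value formula is due to Lasserre [8].

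### 5.2 Proof of Theorem 2

(ii) $\Rightarrow$ (i). Let $S:=\{Ax\mid x\in\mathbf N^n\}$. For a polynomial $p=\sum_\alpha p_\alpha z^\alpha$ put
$$L(p):=\sum_{\alpha\in S}p_\alpha .$$
Since $S+A_j\subseteq S$ and $Q_j$ has nonnegative coefficients, $L(z^{A_j}Q_j)\ge L(Q_j)$. Applying the linear map $L$ to (3) therefore gives $L(z^b)\ge L(1)=1$. Hence $b\in S$.

(i) $\Rightarrow$ (ii). Write $b=A_{j_1}+\dots+A_{j_\ell}$, with partial sums $s_0=0,s_1,\dots,s_\ell=b$. As in [6], telescope:
$$z^b-1=\sum_{t=1}^{\ell}z^{s_{t-1}}\,(z^{A_{j_t}}-1).$$
Collecting the terms with $j_t=j$ gives (3). The degree bound holds because $|s_{t-1}|\le|b|-|A_{j_t}|\le b^*$.

For the last assertion, suppose that no column is zero. Then the homogeneous part of highest degree of each nonzero summand in (3) has nonnegative coefficients. Such parts cannot cancel one another, so $\deg Q_j+|A_j|\le|b|$ for all $j$. $\square$

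## References

1. M. Brion and M. Vergne, Residue formulae, vector partition functions and lattice points in rational polytopes, *J. Amer. Math. Soc.* **10** (1997), 797–833.
2. L. R. Ford and D. R. Fulkerson, *Flows in Networks* (Princeton University Press, Princeton, 1962).
3. R. E. Gomory, On the relation between integer and noninteger solutions to linear programs, *Proc. Natl. Acad. Sci. USA* **53** (1965), 260–265.
4. C. Haase, Polar decomposition and Brion's theorem, arXiv:math/0312095.
5. Y. Karshon, S. Sternberg and J. Weitsman, Euler Maclaurin with remainder for a simple integral polytope, arXiv:math/0307125.
6. J. B. Lasserre, Duality and a Farkas lemma for integer programs, in C. Pearce and E. Hunt (eds.), *Optimization: Structure and Applications* (Springer, 2009), Chapter 2.
7. J. B. Lasserre, A discrete Farkas lemma, arXiv:math/0303094.
8. J. B. Lasserre, Generating functions and duality for integer programs, *Discrete Optim.* **1** (2004), 167–187.
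9. J. B. Lasserre, Integer programming, duality and superadditive functions, *Contemp. Math.* **374** (2005), 139–150.
10. J. B. Lasserre and E. S. Zeron, Certificates and relaxations for integer programming and the semi-group membership problem, arXiv:0905.1608.
11. J. Lawrence, Polytope volume computation, *Math. Comp.* **57** (1991), 259–271.
12. A. N. Varchenko, Combinatorics and topology of the arrangement of affine hyperplanes in the real space, *Funktsional. Anal. i Prilozhen.* **21** (1987), 11–22.
13. L. A. Wolsey, Integer programming duality: Price functions and sensitivity analysis, *Math. Programming* **20** (1981), 173–195.
14. R. Yoshida, Barvinok's rational functions: Algorithms and applications to optimization, statistics, and algebra, arXiv:math/0406284.
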